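Claude

*Autonomous unpublished manuscript*

LETTER

# On the Effective Dimension of Discriminant Analysis with Different Variance-Covariance Matrices

**SUMMARY** Two normal populations with a common variance-covariance matrix pose the same classification problem as two univariate normal populations. We ask what remains of this reduction when the matrices differ. We prove that any two normal populations, of any dimension, can be replaced by two normal populations of dimension $\lceil18\log(3/\varepsilon)\rceil$ so that no Bayes risk changes by more than $\varepsilon$. The logarithmic order is optimal. Within the family of populations with equal means, the optimal order is $1/\varepsilon$ instead. For $K$ populations a dimension of order $\log^{K-1}(1/\varepsilon)$ suffices, and the exponent cannot be smaller than $(K-1)/2$.

**key words:** *discriminant analysis, high-dimensional data, Le Cam distance, dimension reduction, Gauss quadrature.*

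## 1. Introduction

Normal populations with thousands of variables are a standard model in the classification of gene expression profiles and images. If $K$ such populations share one variance-covariance matrix, Fisher's discriminant variables reduce them without loss to $K$ normal populations of dimension $K-1$. We study how many dimensions are needed when the matrices differ.

A *problem* of dimension $d$ is a list $\mathcal P=(f_0,\dots,f_{K-1})$ of nondegenerate normal densities on $\mathbb R^d$. Given prior probabilities $q_l$ and a finite set $S\subset[0,1]^K$ of loss vectors, one for each action, the Bayes risk is

$$R_h(\mathcal P)=\int h(f_0,\dots,f_{K-1})\,dx,\qquad h(a)=\min_{c\in S}\sum_l q_lc_la_l .$$

The optimal misclassification rate is a special case. For problems of possibly different dimensions put

$$\Delta(\mathcal P,\tilde{\mathcal P})=\sup_h|R_h(\mathcal P)-R_h(\tilde{\mathcal P})|.$$

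This is Le Cam's distance [11]. Let $D_K(\varepsilon)$ be the least $k\ge1$ such that every problem with $K$ classes, whatever its dimension, is within $\varepsilon$ of a problem of dimension $k$. Define $D_2^0(\varepsilon)$ in the same way for $K=2$, with both problems required to have equal means. The reduced populations must again be normal, since otherwise the $K-1$ likelihood ratios would be a trivial answer.

Ayano and Suzuki [1] gave conditions under which the optimal misclassification rate of two populations with different matrices tends to $1/2$, so that the problem approaches one with no data at all. Reduction by linear projection has been studied by Wu and Hao [12], among others, but projections cannot bound $D_2$. For example, $\mathcal N_d(0,I_d)$ and $\mathcal N_d(0,(1+d^{-1/4})I_d)$ become perfectly distinguishable as $d\to\infty$, while their projections to any fixed dimension become indistinguishable.

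The closest earlier work concerns quadratic polynomials in normal variables. De, Diakonikolas and Servedio [3] approximate the joint law of a fixed number of them by retaining some variables and applying a central limit theorem to the rest; see also [5]. The number of variables needed there is polynomial in $1/\varepsilon$. Kane [6] obtained exponentially small errors by setting aside a few directions and matching moments, but his construction yields a pseudorandom generator rather than a polynomial in fewer variables. The moment approximations in [7], [8] use a mixture of gamma laws and a single noncentral chi-square law, respectively. We know of no earlier study of $D_K$. We determine the orders of $D_2$ and $D_2^0$, and show that $D_K$ is polylogarithmic for every $K$.

We use the following notation. The letters $c,C,C_1,\dots$ denote positive constants depending only on $K$, and $c,C$ may change from line to line. The imaginary unit is $\mathrm i$, and $\delta_x$ is the unit mass at $x$. A tilde marks quantities belonging to $\tilde{\mathcal P}$. The dimension of a problem can always be raised by appending uninformative coordinates.

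## 2. Main Results

First let $K=2$, with populations $\mathcal N_d(\alpha,A)$ and $\mathcal N_d(\beta,B)$. As in [1], an invertible affine map takes them to $\mathcal N_d(0,I_d)$ and $\mathcal N_d(\gamma,\mathrm{diag}(\lambda_1,\dots,\lambda_d))$, where the $\lambda_j$ are the roots of $\det(B-\lambda A)=0$. Put

$$t_j=\frac{\lambda_j-1}{\lambda_j+1},\qquad w_j=\frac{\gamma_j^2}{4(\lambda_j+1)},\qquad H(z)=\int f_0^{(1-z)/2}f_1^{(1+z)/2}dx\quad(|\mathrm{Re}\,z|<1).$$

Every list of $d$ pairs $(t_j,w_j)\in(-1,1)\times[0,\infty)$ comes from a problem of dimension $d$. For real $z$, the value $H(z)$ determines the Rényi divergence of order $(1+z)/2$.

**Theorem 1.** *For all sufficiently small $\varepsilon>0$ the following hold.*

*[I]* $\quad c\log(1/\varepsilon)\le D_2(\varepsilon)\le\lceil18\log(3/\varepsilon)\rceil$.

*[II]* $\quad c/\varepsilon\le D_2^0(\varepsilon)\le C/\varepsilon$.

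*[III] For each fixed $K\ge3$,*

$$c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{(K-1)/2}\le D_K(\varepsilon)\le C\log^{K-1}(1/\varepsilon).$$

The reduced problem in [I] comes from an exact interpolation theorem, in which the number of conditions equals the number of parameters $\tilde t_j,\tilde w_j$.

**Theorem 2.** *For any two-class problem and any $z_1,\dots,z_{2k}\in(-1,1)$, there is a problem of dimension $k$ such that $H-\tilde H$ vanishes at $z_1,\dots,z_{2k}$, counted with multiplicity.*

**Proof of Theorem 2.** Integrating coordinate by coordinate gives

$$\log H(z)=\sum_{j=1}^d\left\{\frac{\log(1-t_j^2)}4-\frac z4\log\frac{1+t_j}{1-t_j}-\frac{\log(1-t_jz)}2-\frac{w_j(1-z^2)}{1-t_jz}\right\}.\tag{1}$$

As a function of $t=t_j$, the sum of the first three terms vanishes at $0$ and has derivative $-t(1-z^2)/\{2(1-t^2)(1-tz)\}$. Let $\nu_t$ be the measure with density $|x|/\{2(1-x^2)\}$ on the interval between $0$ and $t$. Then

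$$\log H(z)=-(1-z^2)\int\frac{\mu(dx)}{1-xz},\qquad \mu=\sum_{j=1}^d(\nu_{t_j}+w_j\delta_{t_j}).\tag{2}$$

Put $\omega(x)=\prod_l(1-xz_l)$, which is positive on $[-1,1]$. If $z$ occurs more than $n$ times among the $z_l$, then $\partial_z^n(1-xz)^{-1}=p(x)/\omega(x)$ for a polynomial $p$ of degree less than $2k$. It therefore suffices to find $\tilde\mu=\sum_{j\le k}(\nu_{y_j}+\tilde w_j\delta_{y_j})$, with $|y_j|<1$ and $\tilde w_j\ge0$, such that

$$\int\frac p\omega\,d\mu=\int\frac p\omega\,d\tilde\mu\qquad(\deg p<2k).\tag{3}$$

We may assume $d>k$. We may also assume that no $t_j$ is zero. Indeed, the nodes constructed below satisfy $|y_j|\le\max_l|t_l|$, and (3) with $p=1$ bounds the weights, so the general case follows by taking a limit.

Order $t_1\ge\dots\ge t_d$. For $j\le k$ put $a_j=\min(t_{d-k+j},0)$ and $b_j=\max(t_j,0)$. On the nonempty compact convex set

$$\Omega=\{y\in\mathbb R^k\mid y_1\ge\dots\ge y_k,\ a_j\le y_j\le b_j\}$$

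define $\sigma_y=\mu-\sum_j\nu_{y_j}$. At $x>0$ the continuous part of $\sigma_y$ has density

$$\frac{x}{2(1-x^2)}\bigl(\#\{j\mid t_j>x\}-\#\{j\mid y_j>x\}\bigr)\ge0,$$

and symmetrically at $x<0$. Hence $0\le\sigma_y\le\mu$. Since $d>k$, the density is positive on at least one side of $0$, so $\sigma_y$ has infinite support.

Let $P_y$ be the monic orthogonal polynomial of degree $k$ for $\sigma_y/\omega$. Its zeros $x_1>\dots>x_k$ are real and simple and lie in the convex hull of the support. They are the nodes of a quadrature rule with positive weights that is exact in degrees less than $2k$ [10, Ch. 3]. They depend continuously on the moments, and hence on $y$. By Brouwer's theorem, the map

$$y\mapsto\bigl(\min\{b_j,\max\{a_j,x_j\}\}\bigr)_{j\le k}$$

of $\Omega$ into itself has a fixed point $y$. We show that $x_j=y_j$ for all $j$ at this point.

Suppose that $j$ is the first index with $x_j>b_j$. The support lies in $[a_k,b_1]$, so $j>1$. Then

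$$0\le y_j=b_j<x_j<x_{j-1}=y_{j-1}\le t_{j-1}.$$

Each point of $(x_j,x_{j-1})$ is exceeded by exactly $j-1$ of the $t_l$ and exactly $j-1$ of the $y_l$, and is not an atom of $\mu$. So $\sigma_y$ gives this interval no mass. The polynomial $P_y(x)^2/\{(x-x_j)(x-x_{j-1})\}$ is nonnegative outside the interval, and thus has a positive integral against $\sigma_y/\omega$. But it is $P_y$ times a polynomial of degree $k-2$, so its integral is zero. This contradiction gives $x_j\le b_j$ for all $j$, and reflection gives $x_j\ge a_j$.

Hence $x_j=y_j$. Taking $\tilde w_j$ to be $\omega(y_j)$ times the $j$th quadrature weight yields (3). □

**Proof of Theorem 1 [I].** We first compare $\Delta$ with $H$. Let $g(y)=\int\min(e^{-y}f_0,e^yf_1)\,dx$. The integrand equals $\sqrt{f_0f_1}\,e^{-|y+Y|}$ with $Y=\frac12\log(f_1/f_0)$. Therefore

$$g(y)=\frac1\pi\int\frac{e^{\mathrm iuy}H(\mathrm iu)}{1+u^2}du,\qquad H(z)=\frac{1-z^2}2\int e^{-zy}g(y)\,dy.\tag{4}$$

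Every $h$ is concave, homogeneous and piecewise linear. It is thus a linear function plus $\sum_jm_j\min(a_0,s_ja_1)$, where $m_j,s_j>0$, $\sum m_j\le q_0$ and $\sum m_js_j\le q_1$. Since $\sum m_j\sqrt{s_j}\le\sqrt{q_0q_1}\le1/2$, we get

$$\Delta(\mathcal P,\tilde{\mathcal P})\le\frac12\sup|g-\tilde g|\le\frac1{2\pi}\int\frac{|H(\mathrm iu)-\tilde H(\mathrm iu)|}{1+u^2}du.\tag{5}$$

Conversely, $g(y)/(2\cosh y)$ is a Bayes risk and $0\le g(y)\le e^{-|y|}$. Hence

$$|g(y)-\tilde g(y)|\le\min(2e^{|y|}\Delta,\ e^{-|y|})\le(2\Delta)^{1/4}e^{-|y|/2},\tag{6}$$

and (4) gives

$$|(H-\tilde H)(\mathrm iu)|+|(H'-\tilde H')(\mathrm iu)|\le C(1+u^2)\Delta^{1/4}.\tag{7}$$

*Upper bound.* We use the following claim.

**Claim 1.** *Let $Y,\tilde Y$ be real polynomials of degree at most two in normal vectors of any dimensions. If their first $M\ge1$ moments agree, their characteristic functions differ by at most $4e^{-M/36}$ on the whole real line. (The proof is in Appendix A.)*

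Apply Theorem 2 with all $z_l=0$. Then $H(0)=\tilde H(0)\le1$. The function $H(\mathrm iu)/H(0)$ is the characteristic function of $Y$ under the normal density $\sqrt{f_0f_1}/H(0)$, and likewise for $\tilde H$. Claim 1 applies with $M=2k-1$, and (5) gives

$$\Delta\le2e^{-(2k-1)/36}\le3e^{-k/18}.$$

*Lower bound.* Take $d=k+1$, $t_j=d^{-1/2}$ and $w_j=0$. This is the pair $\mathcal N_d(0,I_d)$, $\mathcal N_d(0,\lambda I_d)$ with $\lambda=(\sqrt d+1)/(\sqrt d-1)$. We show that its distance $\Delta$ from any problem of dimension $k$ is at least $C^{-k}$.

By (1), $|H|\ge2^{-d}$ and $|H'/H|\le Cd$ at $z=\mathrm iu$ for $|u|\le\sqrt d$. By (7), either the desired bound already holds, or $|\tilde H|\ge2^{-d-1}$ at these points. In the second case (7) shows that

$$F(\zeta)=\frac{d}{d\zeta}\log\frac{H(\sqrt d\,\zeta)}{\tilde H(\sqrt d\,\zeta)}$$

satisfies $|F|\le C^k\Delta^{1/4}$ on the segment $[-\mathrm i,\mathrm i]$.

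By (1), $F=P/Q$ for polynomials of degree at most $n=2k+1$. The function $H$ contributes the residue $-d/2$ at $\zeta=1$. Each coordinate of $\tilde{\mathcal P}$ contributes at most one pole, with residue $1/2$, because the derivative of a rational function has no residues. So for any $\rho\in(1,2)$ such that the circle $|\zeta|=\rho$ avoids the poles, the residues inside sum to at most $-1/2$. Consequently

$$\max_{|\zeta|=\rho}|F|\ge1/4.\tag{8}$$

Normalize $Q(\zeta)=\prod_l\{(\zeta-\zeta_l)/\max(1,|\zeta_l|)\}$, so that $|Q|\le2^n$ on the segment. Bernstein's inequality states that a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^n$ at $\zeta\in\mathbb C$. Thus $|P|\le10^nC^k\Delta^{1/4}$ for $|\zeta|\le2$. Moreover,

$$\int_1^2\log\frac{|\rho-a|}{\max(1,a)}\,d\rho\ge-3\qquad(a\ge0),$$

so $|Q|\ge e^{-3n}$ on some circle $|\zeta|=\rho\in(1,2)$. Now (8) gives $\Delta\ge C^{-k}$. □

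**Proof of Theorem 1 [II].** Equal means correspond to $w_j=0$ for all $j$. Put $a(t)=\nu_t(\mathbb R)=-\frac14\log(1-t^2)$ and $b(t)=\int x\,d\nu_t$. Both $a(t)/t^2$ and $|b(t)|/a(t)$ increase with $|t|$, and $a(t)\le t^2/3$ for $|t|\le1/2$.

*Upper bound.* Let $k\ge16$. We find a problem with equal means and dimension at most $2k$ within $C/k$ of $\mathcal P$. Order $|t_1|\ge|t_2|\ge\cdots$. We may assume $v=\sum_{j>k}a(t_j)>0$. Put $n=\min\{k,\lfloor v/a(t_{k+1})\rfloor\}$, and define $\theta\ge|t_{k+1}|$ by $na(\theta)=v$.

Keep $t_1,\dots,t_k$ and replace the other values by $n$ values $\pm\theta$. Then $\mu$ and $\tilde\mu$ have the same mass $m$. Since $|\sum_{j>k}b(t_j)|\le nb(\theta)$, we can choose the signs so that their first moments differ by at most $b(\theta)\le\theta a(\theta)$. From (2) and $|(1-\mathrm iux)^{-1}-1-\mathrm iux|\le u^2x^2$,

$$|\log H(\mathrm iu)-\log\tilde H(\mathrm iu)|\le(1+u^2)\,a(\theta)\,(\theta|u|+2k\theta^2u^2).$$

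Both problems satisfy $\sum_j\min\{1,a(t_j)/a(\theta)\}\ge k/2$. If $n=k$, the terms with $j>k$ show this. If $n<k$, then $a(\theta)\le2a(t_{k+1})$ and the first $k$ terms show it. It follows that $a(\theta)\le2m/k$. By (1), concavity of the logarithm and monotonicity of $a(t)/t^2$, it also follows that

$$|H(\mathrm iu)|,\ |\tilde H(\mathrm iu)|\le e^{-m}(1+\theta^2u^2)^{-k/8}.$$

Using (5) and $a(\theta)/\theta\le\sqrt{a(\theta)}+2a(\theta)$, we obtain

$$\Delta\le\frac{e^{-m}a(\theta)}{2\pi\theta}\int\frac{|s|+2ks^2}{(1+s^2)^{k/8}}ds\le\frac{Ce^{-m}(\sqrt m+m)}k\le\frac Ck .$$

*Lower bound.* Let $\mathcal P$ be the problem with $\mu=\delta_0$, so that $H(\mathrm iu)=e^{-1-u^2}$. By (2), (5) and dominated convergence, it is the limit as $d\to\infty$ of the problems with $t_j=2/\sqrt d$ and $w_j=0$. It suffices to prove $\Delta\ge c/k$ for every $\tilde{\mathcal P}$ of dimension $k$ with equal means, and we may assume that $\Delta$ is small.

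Let $m_j=\int x^jd(\tilde\mu-\delta_0)$ and $\eta=|m_0|+|m_1|+m_2$. Then $\tilde H(\mathrm iu)=H(\mathrm iu)e^{-(1+u^2)V(u)}$, where

$$V(u)=m_0+\mathrm im_1u-u^2\int\frac{x^2\,d\tilde\mu}{1-\mathrm iux}.$$

Inequality (7) at $u=0$ shows that $m_0$ and $m_1$ tend to zero with $\Delta$, uniformly in $\tilde{\mathcal P}$. At $u=1$ it shows the same for $\mathrm{Re}\,V(1)$, and hence for $m_2$. Thus $\eta$ is small.

Let $p(u)$ be one of $1$, $u$, $u^2-1/4$. The Fourier transform of $p(u)e^{-u^2}$ has Gaussian decay, so (4) and the first bound in (6) give

$$\left|\int\frac{(H-\tilde H)(\mathrm iu)}{1+u^2}\,p(u)e^{-u^2}du\right|\le C\Delta.$$

We have $|V(u)|\le\eta(1+u^2)$, and $|e^{z'}-e^z-(z'-z)e^z|\le|z'-z|^2$ in the left half-plane. Therefore, for $U\sim\mathcal N(0,1/4)$,

$$|\mathbf E[V(U)p(U)]|\le C(\Delta+\eta^2).$$

For $p=u^2-1/4$, the real part of this expectation is

$$-\int x^2\,\mathrm{Cov}\Bigl(U^2,\frac{U^2}{1+x^2U^2}\Bigr)d\tilde\mu .$$

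The covariance is positive and continuous in $x\in[-1,1]$, so $m_2\le C(\Delta+\eta^2)$. The choices $p=1$ and $p=u$ then give the same bound for $|m_0|$ and $|m_1|$. Since $\eta$ is small, we conclude that $\eta\le C\Delta$.

Finally, $\tilde\mu$ has mass at least $1/2$, of which at most $k\,a(1/(2\sqrt k))\le1/12$ lies in $|x|\le1/(2\sqrt k)$. Hence $m_2\ge1/(10k)$, and $\Delta\ge c/k$. □

**Proof of Theorem 1 [III].** Put $r=K-1$.

*Upper bound.* Three matrices need not be simultaneously diagonalizable, so we replace Theorem 2 by the next claim. Its proof is a deterministic version of the stochastic localization argument of Eldan, Koehler and Zeitouni [4], who lower the rank of an Ising model while preserving the integral of a test function.

**Claim 2.** *Let each component of $F:\mathbb R^d\to\mathbb R^N$ be a polynomial times a function $\exp(x^TGx/2+b^Tx)$, with $G$ symmetric and $G\prec I_d$. Then some $\mathcal N_d(m,\Sigma)$ with $0\preceq\Sigma\preceq I_d$ and $\mathrm{rank}\,\Sigma\le N$ gives $F$ the same expectation as $\mathcal N_d(0,I_d)$. (The proof is in Appendix B.)*

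Normalize $f_0$ to be standard, and let $M$ be large. Apply the claim to the products of $f_l/f_0$, $0\le l\le r$, with the monomials of degree at most $M$ in $\log(f_1/f_0),\dots,\log(f_r/f_0)$. There are $N=K\binom{M+r}r$ of them.

The measures $(f_l/f_0)\,\mathcal N_d(m,\Sigma)$ have mass one, and their log-densities on the affine support of $\mathcal N_d(m,\Sigma)$ are quadratic. They thus form a problem $\tilde{\mathcal P}$ of dimension at most $N$, whose likelihood ratios are the restrictions of those of $\mathcal P$.

Fix a class $l$, and let $Y=(\log(f_j/f_l))_{j\ne l}$. Under class $l$, the moments of $Y$ up to order $M$ are the same in both problems. By Claim 1 applied to linear combinations, its two characteristic functions differ by at most $\eta=4e^{-M/36}$ on $\mathbb R^r$.

By homogeneity, $R_h=\sum_l\mathbf E_l[h(f/\sum_jf_j)]$, where $f=(f_0,\dots,f_r)$. Write the $l$th integrand as $\psi(Y)$. Then $0\le\psi\le1$, and $\psi$ is Lipschitz with $|\partial_j\psi|\le\min(1,e^{Y_j})$. Let $T=\eta^{-1/(5r+1)}$.

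The Carbery–Wright inequality [2] states that $\Pr\{|Z|\le s(\mathbf EZ^2)^{1/2}\}\le C\sqrt s$ for any nonzero polynomial $Z$ of degree at most two in a normal vector. Also $\mathbf E_le^{Y_j}=1$. So if $\mathbf E_lY_j^2>T^6$, then $\Pr\{Y_j\ge-T\}\le C/T+e^{-T}$ in both problems. Replacing all such coordinates by $-\infty$ changes $\mathbf E_l\psi$ by at most $C/T$.

Each remaining coordinate lies in $[-T^4,T^4]$ except with probability at most $T^{-2}$. In these coordinates, multiply $\psi$ by a Lipschitz cutoff equal to one on this cube and supported in its double. Then convolve with $\mathcal N(0,T^{-2}I)$. The expectations again change by at most $C/T$, and the Fourier transform of the resulting function has $L^1$ norm at most $CT^{5r}$. Hence

$$\Delta\le C/T+CT^{5r}\eta\le Ce^{-cM}.$$

Taking $M$ of order $\log(1/\varepsilon)$ proves the upper bound.

*Lower bound.* We count well-separated problems.

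**Claim 3.** *For large $M$ and $n=M^r$, there are problems $\mathcal P_w$, $w\in[0,1/n]^n$, such that $\int\min(f_0,f_l)\,dx\ge1/20$ for all $l$ and*

$$\|w-w'\|_\infty\le M^{CM}\Delta(\mathcal P_w,\mathcal P_{w'})^{1/(4K)}.$$

*(The proof is in Appendix C.)*

Let $\varepsilon=M^{-C_0M}$ with $C_0$ large, and let $k=D_K(\varepsilon)$. A grid of mesh $\varepsilon^{1/(8K)}/n$ gives at least $\varepsilon^{-n/(8K)}$ problems $\mathcal P_w$ at mutual distances greater than $4\varepsilon$. Their approximants of dimension $k$ have mutual distances greater than $2\varepsilon$.

Normalize each approximant so that $\tilde f_0$ is standard. We have $\int(\tilde f_0\tilde f_l)^{1/2}dx\ge1/20-2\varepsilon$. By (1) at $z=0$, all its means have norm at most $C$ and all its matrices have eigenvalues in $[1/C,C]$. On this set, Pinsker's inequality bounds $\Delta$ by $C$ times the Euclidean distance between parameters. There are at most $2Kk^2$ parameters, so

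$$\varepsilon^{-n/(8K)}\le(Ck/\varepsilon)^{2Kk^2}.$$

If $k\le n$, then $Ck/\varepsilon\le\varepsilon^{-3}$, which gives $k^2\ge n/(48K^2)$. In either case $k\ge cM^{r/2}$. Since $M$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $D_K$ is monotone, the lower bound follows for all small $\varepsilon$. □

## 3. Conclusion

With different variance-covariance matrices, the one dimension of Fisher's reduction becomes $\Theta(\log(1/\varepsilon))$ dimensions, independently of the original dimension and parameters. Formula (2) explains why so few suffice: a difference in variance acts as a mixture of differences in mean, and this mixture can be compressed by quadrature. When differences in mean are forbidden, the order rises to $1/\varepsilon$. For $K\ge3$ our bounds place the exponent of the logarithm between $(K-1)/2$ and $K-1$, and its exact value remains open. The reductions depend on the population parameters, whose estimation we have not considered.

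## Appendix A: Proof of Claim 1

After diagonalization, $Y$ is a constant plus $\sum_j(a_jZ_j^2/2+b_jZ_j)$ with independent standard normal $Z_j$. Its cumulant generating function $\kappa$ satisfies (cf. [9])

$$\kappa''(z)=\sum_j\left\{\frac{a_j^2}{2(1-a_jz)^2}+\frac{b_j^2}{(1-a_jz)^3}\right\}.$$

Write $\phi(u)=e^{\kappa(\mathrm iu)}$. From now on let $j$ run over the coefficients of both $Y$ and $\tilde Y$. Then

$$W(u):=-\log|\phi(u)\tilde\phi(u)|=\sum_j\left\{\frac{\log(1+a_j^2u^2)}4+\frac{b_j^2u^2}{2(1+a_j^2u^2)}\right\}.$$

Each summand is nondecreasing and concave in $u^2$. In particular $|\phi|$ and $|\tilde\phi|$ are nonincreasing on $[0,\infty)$. If both variables are constant there is nothing to prove. Otherwise $W$ is unbounded, and we multiply both variables by a common factor so that $W(1)=M/12$. Concavity gives $W(u)\ge u^2M/12$ on $[0,1]$.

Define

$$E_j(z)=\frac{1-a_jz}{\sqrt{1+a_j^2}}\exp\left(\frac{a_jz}{1+a_j^2}\right),\qquad F=(\kappa''-\tilde\kappa'')\prod_jE_j^3 .$$

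The function $F$ is entire and vanishes to order at least $M-1$ at $0$. For $|z|=1$, put $x=2a_j\mathrm{Re}\,z/(1+a_j^2)\in[-1,1]$. Then

$$|E_j(z)|^2=(1-x)e^x\le1,\qquad \left|\frac{E_j(z)}{1-a_jz}\right|^2\le\frac e{1+a_j^2}.$$

On the unit circle we therefore have

$$|F|\le\sum_j\left\{\frac{e\,a_j^2}{2(1+a_j^2)}+\frac{e^{3/2}b_j^2}{1+a_j^2}\right\}\le2e^{3/2}W(1)\le\frac{3M}4 .$$

For $0\le u\le1$ we also have $\prod_j|E_j(\mathrm iu)|^3\ge e^{-6\{W(1)-W(u)\}}\ge e^{-M(1-u^2)/2}$. Let $\theta=\sqrt{2/3}$. For $0\le u\le\theta$, the Schwarz lemma now gives

$$|(\kappa''-\tilde\kappa'')(\mathrm iu)|\le\frac{3M}4u^{M-1}e^{M(1-u^2)/2}\le\frac94\frac d{du}\left\{u^Me^{M(1-u^2)/2}\right\}.$$

Put $\eta=e^{-M/36}$, and note that $\theta e^{1/6}<e^{-1/36}$. Integrating twice yields $|(\kappa-\tilde\kappa)(\mathrm iu)|\le\frac94\theta\eta\le2\eta$. Both real parts are nonpositive, so $|\phi-\tilde\phi|\le2\eta$ on $[0,\theta]$.

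Since $W(\theta)\ge M/18$, one of $|\phi(\theta)|,|\tilde\phi(\theta)|$ is at most $\eta$, and the other is then at most $3\eta$. By monotonicity, $|\phi-\tilde\phi|\le4\eta$ on $[\theta,\infty)$. Negative $u$ follow by conjugation. □

## Appendix B: Proof of Claim 2

Let $\Phi(m,\Sigma)$ be the expectation of $F$ under $\mathcal N_d(m,\Sigma)$, for $m\in\mathbb R^d$ and $0\preceq\Sigma\preceq I_d$. For each matrix $G$ in the statement, $I_d-\Sigma^{1/2}G\Sigma^{1/2}$ is positive definite, so $\det(I_d-\Sigma G)>0$. The Gaussian integral formula thus shows that $\Phi$ is finite and extends smoothly to a neighborhood of this domain. It satisfies the heat equation

$$\frac d{ds}\Phi(m,\Sigma+svv^T)\Big|_{s=0}=\frac12\frac{d^2}{ds^2}\Phi(m+sv,\Sigma)\Big|_{s=0}.$$

For $n\ge1$, the function

$$J_n(m,\Sigma)=\|m\|^2+2\,\mathrm{tr}\,\Sigma+n\|\Phi(m,\Sigma)-\Phi(0,I_d)\|^2$$

attains its minimum on the domain, and this minimum is at most $2d$.

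Suppose that $\mathrm{rank}\,\Sigma>N$ at a minimizer. Then the range of $\Sigma$ contains a unit vector $v$ along which the derivative of $\Phi$ in $m$ vanishes. Choose its sign so that $m^Tv\le0$. For small $s>0$, the point $(m+sv,\Sigma-s^2vv^T)$ lies in the domain. By the heat equation, moving there changes $\Phi$ by $O(s^3)$. So $J_n$ changes by at most $-s^2+O(s^3)<0$, a contradiction.

The minimizers therefore have rank at most $N$, are bounded, and satisfy $\|\Phi-\Phi(0,I_d)\|^2\le2d/n$. Any limit point as $n\to\infty$ has the required properties. □

## Appendix C: Proof of Claim 3

Index the $n$ coordinates by $\alpha\in J=\{0,\dots,M-1\}^r$, and put $\tau_\alpha=\alpha/(4rnM)\in\mathbb R^r$. Let $f_0$ be standard normal, and for $1\le l\le r$ let

$$f_l(x)\propto f_0(x)\exp\sum_{\alpha\in J}\left(\tfrac12\tau_{\alpha,l}x_\alpha^2+\mathbf 1_{\{l=1\}}\sqrt{w_\alpha}\,x_\alpha\right).$$

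For $s\in[0,1]^r$ with $s_0:=1-\sum_{l\ge1}s_l\ge0$, define $H_w(s)=\int\prod_{l=0}^rf_l^{s_l}dx$. With $e_l$ the coordinate vectors, we have $\log H_w(s)=\Psi_w(s)-\sum_{l\ge1}s_l\Psi_w(e_l)$, where

$$\Psi_w(s)=\sum_\alpha\left\{-\frac12\log(1-s^T\tau_\alpha)+\frac{w_\alpha s_1^2}{2(1-s^T\tau_\alpha)}\right\}.$$

Since $0\le s^T\tau_\alpha\le1/(4n)$, we have $0\le\Psi_w\le1$ and $H_w\ge e^{-1}$. In particular $\int\min(f_0,f_l)\,dx\ge H_w(e_l/2)^2/2\ge1/20$.

Let $s\in Q=[1/(2K),1/K]^r$ and $0<\delta\le1$. For $a\in[0,\infty)^K$ write $\bar a=\sum_la_l$. The function $\prod_l(a_l+\delta\bar a)^{s_l}$ differs from $\prod_la_l^{s_l}$ by at most $C\delta^{1/(2K)}\bar a$. It is concave and homogeneous, with partial derivatives in $[0,4/\delta]$. As the infimum of its tangent planes, it is $4K/\delta$ times a decreasing limit of functions $h$ with uniform prior. Hence, writing $\Delta=\Delta(\mathcal P_w,\mathcal P_{w'})$,

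$$|H_w(s)-H_{w'}(s)|\le C\inf_{0<\delta\le1}\bigl(\Delta/\delta+\delta^{1/(2K)}\bigr)\le C\Delta^{1/(4K)}.$$

The same bound holds for $|\log H_w-\log H_{w'}|$ on $Q$.

Put $v=w-w'$. Up to a linear function of $s$, the difference $\log H_w-\log H_{w'}$ equals

$$\frac{s_1^2}2\sum_{j\ge0}\sum_\alpha v_\alpha(s^T\tau_\alpha)^j.$$

Let $N\ge rM$. Dropping the terms with $j\ge N$ changes this by at most $M^{1-N}\|v\|_\infty$ on $Q$. By Bernstein's inequality in each variable and Cauchy's estimate, the coefficients of a polynomial of degree at most $N+1$ are at most $C^N$ times its supremum on $Q$. The coefficient of $s_1^2s^\beta$ is $\frac12\sum_\alpha v_\alpha\tau_\alpha^\beta$ times a multinomial coefficient, so

$$\max_{\beta\in J}\Bigl|\sum_\alpha v_\alpha\tau_\alpha^\beta\Bigr|\le C^N\bigl(\Delta^{1/(4K)}+M^{1-N}\|v\|_\infty\bigr).$$

Each Lagrange polynomial of the grid $\{\tau_\alpha\}$ has exponents in $J$. The absolute values of its coefficients sum to at most $(4rnM+M)^{rM}\le M^{C_1M}$, for an integer $C_1$. Therefore

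$$\|v\|_\infty\le M^{C_1M}C^N\bigl(\Delta^{1/(4K)}+M^{1-N}\|v\|_\infty\bigr).$$

Take $N=(C_1+r)M$. For large $M$ the coefficient of $\|v\|_\infty$ on the right is at most $1/2$, and the claim follows. □
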